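# Pulsed viscosity gives the optimal convergence exponent for a relaxed self-adaptive method on semialgebraic split feasibility problems with an interior solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the viscosity parameters should be chosen in the relaxed inertial and viscosity method of Che, Zhuang, Wang and Chen, if the aim is fast convergence to the solution that the viscosity term selects. Suppose that the constraints are semialgebraic, that the solution set has nonempty interior, and that the inertial and conjugate gradient terms are of second order in the viscosity parameter. We prove that a schedule which applies the viscosity in isolated pulses gives the error $k^{-1/2+o(1)}$, regardless of the dimension and of the Hölder exponent in the error bound. Planar examples, with the inertial and conjugate gradient terms switched off, show that no schedule tending to zero improves the exponent $1/2$. They also show that no nonincreasing nonsummable schedule guarantees any positive exponent on this class. No schedule at all does so if the interior point is dropped or the stepsizes are kept bounded.

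**Keywords** Split feasibility problem · Viscosity approximation · Self-adaptive stepsize · Hölder error bound · Convergence rate

**Mathematics Subject Classification** 47J25 · 65K10 · 90C25

## 1 Introduction

Let $c:\mathbb R^n\to\mathbb R$ and $q:\mathbb R^m\to\mathbb R$ be convex, let $C=\{c\le0\}$ and $Q=\{q\le0\}$, and let $A\in\mathbb R^{m\times n}$. The split feasibility problem (SFP) [5] asks for a point of
$$\Gamma=\{x\in C\mid Ax\in Q\},$$
which we assume to be nonempty. Byrne's CQ algorithm [3] solves it by projected gradient steps. Yang [16] replaced $C$ and $Q$ by the half-spaces
$$C_k=\{x\mid c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y\mid q(Ax_k)+\langle\omega_k,y-Ax_k\rangle\le0\},$$
where $\xi_k\in\partial c(x_k)$ and $\omega_k\in\partial q(Ax_k)$. López et al. [11] removed $\|A\|$ from the stepsize by a rule of Polyak's type [14].

Che et al. [7] applied this rule to
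$$f_k(x)=\tfrac12\operatorname{dist}(x,C_k)^2+\tfrac12\operatorname{dist}(Ax,Q_k)^2 .$$
They added inertia, a conjugate gradient direction and the viscosity step of Marino and Xu [12]:
$$
\begin{cases}
y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad t_k=4\rho_kf_k(y_k)/\|\nabla f_k(y_k)\|^2,\\
d_k=-t_k\nabla f_k(y_k)+\tau\beta_kd_{k-1},\qquad z_k=y_k+d_k,\\
x_{k+1}=\alpha_k\gamma g(z_k)+(I-\alpha_kD)P_{C_k}z_k .
\end{cases}\tag{1}
$$
Here $g$ is $\lambda$-Lipschitz, $D$ is linear with $\langle Dx,x\rangle\ge\mu\|x\|^2$, $\gamma>0$, and $\mu_0:=\mu-\gamma\lambda>0$. Thus $F=D-\gamma g$ is strongly monotone. The *selected solution* is the unique $\hat x\in\Gamma$ with
$$\langle F\hat x,x-\hat x\rangle\ge0\qquad\text{for all }x\in\Gamma. \tag{2}$$
The convergence theorem of [7] asks that $\alpha_k\to0$ and $\sum\alpha_k=\infty$, and it gives no rate. The experiments there take $\alpha_k$ proportional to $1/k$. We ask which of the admissible schedules is fastest.

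The rates that we know of depend on an error bound. Without viscosity, CQ methods converge linearly under a linear error bound [4, 15]. Under a Hölder error bound of exponent $p>1$, the estimate for Polyak's method is $O(k^{-1/(2p-2)})$ in distance [8]. For the selection problem, Nedić and Necoara [13] obtained the order $k^{-1/2}$ for averaged iterates of related schemes under a linear error bound. The idea of taking several Polyak feasibility steps between two steps on the objective appears in [13] and in [6]. In simple bilevel optimization under Hölder error bounds, the guarantees deteriorate as $p$ grows; see, for example, [10].

We show that the dependence on $p$ can be removed from the exponent of (1) when $\Gamma$ has an interior point.

1. For semialgebraic $c$ and $q$, with second-order inertial and conjugate gradient terms, one fixed pulsed schedule gives $\|x_k-\hat x\|\le k^{-1/2+o(1)}$ (Corollary 1). The error bound constant $K$ enters only through a factor $K^{o(1)}$.
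2. For $\theta_k=\beta_k=0$, the exponent $1/2$ is optimal, and nonincreasing nonsummable schedules guarantee no positive exponent. The interior point and the unbounded self-adaptive stepsize are both needed (Theorem 2).

A steady viscosity term renews the violation of a steep constraint at every iteration, so the method does not attend to a flat constraint. A pause of polylogarithmic length is enough to restore near-feasibility, however flat the constraints are.

These are results about iteration (1). They are not new oracle complexity bounds, since cutting-plane methods converge linearly in fixed dimension.

Section 2 contains the tools, including a counting lemma. Section 3 states the algorithm and proves its rate. Section 4 gives the lower bounds.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball and $t_+=\max\{t,0\}$.

**Lemma 1** *For a nonempty closed convex set $\Omega$ and any $x,y$,*
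$$\langle P_\Omega y-y,\,P_\Omega y-x\rangle\le\operatorname{dist}(y,\Omega)\operatorname{dist}(x,\Omega).$$

*Proof* Add $\langle P_\Omega y-y,P_\Omega y-P_\Omega x\rangle\le0$ to the Cauchy–Schwarz bound for $\langle P_\Omega y-y,P_\Omega x-x\rangle$. □

**Definition 1** Let $p\ge1$ and $K\ge2$. The SFP is *$(p,K)$-regular* on a ball $X$ if, for every $x\in X$, all elements of $\partial c(x)$ and $\partial q(Ax)$ have norm at most $K$, and
$$\operatorname{dist}(x,C)^p\le Kc(x)_+,\qquad \operatorname{dist}(Ax,Q)^p\le Kq(Ax)_+,$$
$$\operatorname{dist}(x,\Gamma)^p\le K\max\{c(x)_+,q(Ax)_+\}.$$

**Lemma 2** *If $c$ and $q$ are semialgebraic, then on every ball the SFP is $(p,K)$-regular for some $p$ and $K$.*

*Proof* Subgradients of finite convex functions are bounded on bounded sets. The Łojasiewicz inequality [2, Corollary 2.6.7] concerns continuous semialgebraic functions $\varphi,\psi$ on a compact semialgebraic set, with $\psi=0$ wherever $\varphi=0$. It states that $|\psi|^p\le K|\varphi|$ for some $p$ and $K$. Apply it to the three pairs of functions in Definition 1, and take the largest exponent. □

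The next lemma builds on two classical facts. A sequence that is Fejér monotone with respect to a ball has finite length [1, Theorem 2.16]. Pairwise obtuse vectors in an open half-space are linearly independent [9, Sect. 10.1].

**Lemma 3** *Let $\mathcal I$ be a finite interval of integers, let $x^\circ,x_k\in\mathbb R^n$, and put $s_k=x_{k+1}-x_k$. To each $k\in\mathcal I$ attach a number $\ell_k\ge\ell_*>0$ and integer labels $\pi_k,\pi_k'$. Assume that each label takes at most $J$ values, where $J\ge\log_2(2+R/\ell_*)$. Suppose that there are $r,R,\sigma,B>0$ such that, for all $k\in\mathcal I$,*
$$r\le\|x_k-x^\circ\|\le R,\qquad\|s_k\|\le2\ell_k,\qquad\|x_{k+1}-x^\circ\|\le\|x_k-x^\circ\|-\sigma\ell_k, \tag{3}$$
*and, for all $a,b\in\mathcal I$ with $\pi_a\le\pi_k$ and $\pi_b'\le\pi_k'$,*
$$\langle s_k,x_k-x_a\rangle\le B\ell_k^2+\ell_k\|x_a-x_b\|. \tag{4}$$
*Then $|\mathcal I|=O(J^{4n})$, with a constant depending only on $n,\sigma,B$ and $R/r$.*

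*Proof* Put $T_k=\sum_{i\in\mathcal I,\,i<k}\ell_i$ and $e_a=(x^\circ-x_a)/\|x^\circ-x_a\|$. By (3), $T_k\le R/\sigma$, and for $a<j$,
$$\sigma(T_j-T_a)\le\|x_a-x^\circ\|-\|x_j-x^\circ\|\le\langle e_a,x_j-x_a\rangle\le\|x_j-x_a\|\le2(T_j-T_a). \tag{5}$$
Let $v(a,j)=(x_j-x_a)/\|x_j-x_a\|$ and $\eta=\sigma^3/32$.

Let $\mathcal H$ be a subinterval of $\mathcal I$. We say that a nonempty interval $\mathcal H'\subset\mathcal H$, with first index $j$, *recedes in* $\mathcal H$ if there is $a\in\mathcal H$ with $a<j$ and
$$\langle s_k,v(a,j)\rangle\le\eta\ell_k\qquad\text{for all }k\in\mathcal H'. \tag{6}$$
We will use the following observation twice. If the values $T_k$ of some consecutive indices lie in a real interval of width $h$, and the last index is removed, then the remaining $\ell_k$ sum to at most $h$.

*Step 1. Every interval $\mathcal H\subset\mathcal I$ splits into $O(J^4)$ singletons and intervals that recede in $\mathcal H$.*

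Consider triples $(i,\pi,\pi')$, where $i$ is an integer with $\ell_*\le2^i\le R/\sigma$ and $\pi,\pi'$ are label values. Call $(a,b)\in\mathcal H^2$ admissible for the triple if
$$\pi_a\le\pi,\qquad\pi_b'\le\pi',\qquad|T_a-T_b|\le2^i.$$
For each triple that has an admissible pair, choose one with $\max\{a,b\}$ least, and mark the index $\max\{a,b\}$. Mark $\min\mathcal H$ as well. There are $O(J^3)$ marks, and each becomes a singleton.

Fix an integer $i_0\ge0$ with $(B+6)2^{-i_0}\le\eta\sigma$. Let $\bar k$ be a mark, and consider the indices $k\in\mathcal H$ that follow it and precede the next mark, if there is one. They satisfy $\ell_*\le T_k-T_{\bar k}\le R/\sigma$. Cut each of the $O(J)$ dyadic ranges $[2^l,2^{l+1})$ that meet $[\ell_*,R/\sigma]$ into cells of width $2^i$, where $i=l-i_0$. Group the indices by the cell containing $T_k-T_{\bar k}$, and make the last index of each group a singleton. In all, this gives $O(J^4)$ pieces.

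Let $\mathcal H'$ be the nonempty remainder of a group, with first index $j$. Then $\ell_*\le\sum_{k\in\mathcal H'}\ell_k\le2^i\le R/\sigma$. Let $\pi$ and $\pi'$ be the least values of the two labels on $\mathcal H'$. The indices that attain them form an admissible pair for $(i,\pi,\pi')$. Hence the pair $(a,b)$ chosen for this triple has $\max\{a,b\}\le\max\mathcal H'$. Since $\max\{a,b\}$ is a mark, $a,b\le\bar k$.

Thus (4) holds for this pair and every $k\in\mathcal H'$. By (5), both $\|x_a-x_b\|$ and $\|x_k-x_j\|$ are at most $2^{i+1}$, whereas $\|x_j-x_a\|\ge\sigma2^l$. Therefore
$$\langle s_k,x_j-x_a\rangle\le(B+2+4)2^i\ell_k\le\eta\sigma2^l\ell_k\le\eta\ell_k\|x_j-x_a\|,$$
and $\mathcal H'$ recedes in $\mathcal H$.

*Step 2. If $\sum_{k\in\mathcal H_0}\ell_k\le\sigma r/8$, there is no chain $\mathcal H_0\supset\dots\supset\mathcal H_n$ in which each interval recedes in the preceding one.*

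Suppose there is such a chain. Let $v_i$ be the vector in (6) for $\mathcal H_i$, and let $v_{n+1}=v(k,k+1)$ for some $k\in\mathcal H_n$. Each $v_i$ is a normalized sum of consecutive steps with indices in $\mathcal H_{i-1}$. Summing (6) and using (5), we obtain
$$\langle v_i,v_{i'}\rangle\le\eta/\sigma=\sigma^2/32\qquad(i<i').$$

Let $a_0=\min\mathcal H_0$ and $e=e_{a_0}$. The projection onto $B(x^\circ,r)$ is nonexpansive, so $\|e_a-e\|\le\|x_a-x_{a_0}\|/r\le\sigma/4$ for $a\in\mathcal H_0$. By (5), $\langle v(a,j),e_a\rangle\ge\sigma/2$. Hence $\langle v_i,e\rangle\ge\sigma/4$ for all $i$.

The $n+1$ vectors $v_i$ are linearly dependent. So there are disjoint index sets $S,S'$ and positive numbers $c_i$ with
$$v:=\sum_{i\in S}c_iv_i=\sum_{i\in S'}c_iv_i.$$
Both sets are nonempty because $\langle v_i,e\rangle>0$. With $\Pi=(\sum_Sc_i)(\sum_{S'}c_i)$, we get $\sigma^2\Pi/16\le\|v\|^2\le\sigma^2\Pi/32$, a contradiction.

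*Step 3.* Cut $[0,R/\sigma]$ into cells of width $\sigma r/8$. This splits $\mathcal I$ into $O(1)$ singletons and intervals $\mathcal H_0$ as in Step 2. Apply Step 1 to each $\mathcal H_0$, then to each receding interval obtained, and so on. By Step 2, the $n$-th round produces only singletons. Hence $|\mathcal I|=O(J^{4n})$. □

## 3 Algorithm and convergence

We run (1) without a stopping test, since a feasible point need not be the selected one.

> **Algorithm 1. A relaxed inertial method with pulsed viscosity**
>
> **Step 1.** Choose $g,D,\gamma$ as in Sect. 1, vectors $x_0,x_1,d_0$, and numbers $\tau\in(0,1]$, $\rho_*\in(0,1)$ and $\nu\ge1/\mu_0$. Choose pulse times $1\le k_1<k_2<\cdots$. Set $k=1$.
>
> **Step 2.** If $k=k_j$ for some $j$, set $\alpha_k=\nu/(\nu+j)$. Otherwise take any $\alpha_k\in[0,2^{-k}]$.
>
> **Step 3.** Take $\rho_k\in[\rho_*,1)$, $\beta_k\in[0,\tfrac12)$ and $\theta_k\in[0,1)$ with $\beta_k\le\alpha_k^2$ and $\theta_k\|x_k-x_{k-1}\|\le\alpha_k^2$.
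>
> **Step 4.** Compute $x_{k+1}$ from (1), with $t_k=0$ if $f_k(y_k)=0$. Increase $k$ and return to Step 2.

The stepsize is well defined because $f_k$ is convex with minimum $0$. The schedule satisfies $\alpha_k\to0$ and $\sum\alpha_k=\infty$, as in [7].

Throughout this section we assume that $B(x^\circ,r)\subset\Gamma$ for some $r>0$, and we fix $L\ge\sqrt{1+\|A\|^2}$. Constants, including those in $O(\cdot)$, may depend on $n,p,L,x^\circ,r,\hat x$ and on the data of Step 1 other than the pulse times. They never depend on $K$ or on the pulse times.

Put $E_k=\sqrt{2f_k(y_k)}$, $w_k=y_k-t_k\nabla f_k(y_k)$ and $\bar y_k=P_{C_k}w_k$. Then $\bar y_k-y_k$ is the sum of
$$\Delta_k^1=t_k(P_{C_k}-I)y_k,\qquad\Delta_k^2=t_kA^\top(P_{Q_k}-I)Ay_k,\qquad\Delta_k^3=\bar y_k-w_k .$$
Let $\ell_k=\|\Delta_k^1\|+\|\Delta_k^2\|+\|\Delta_k^3\|$.

**Lemma 4** *For every $x\in\Gamma$, $\|\bar y_k-x\|\le\|w_k-x\|\le\|y_k-x\|$. Moreover,*
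$$\|\bar y_k-x^\circ\|^2\le\|y_k-x^\circ\|^2-2r\ell_k,\qquad t_kE_k^2\le\frac{\ell_k^2}{2\rho_*},\qquad E_k\le\frac{L\ell_k}{2\rho_*}. \tag{7}$$

*Proof* For $x\in\Gamma$, Lemma 1 gives
$$\langle\Delta_k^1,y_k-x\rangle\le-t_k\operatorname{dist}(y_k,C_k)^2,\qquad\langle\Delta_k^2,y_k-x\rangle\le-t_k\operatorname{dist}(Ay_k,Q_k)^2,$$
and $\langle\Delta_k^3,\bar y_k-x\rangle\le0$. Also,
$$\|\Delta_k^1+\Delta_k^2\|^2=2\rho_kt_kE_k^2\le2t_kE_k^2. \tag{8}$$
The first assertion follows from these estimates and the identities
$$\|w_k-x\|^2=\|y_k-x\|^2+2\langle\Delta_k^1+\Delta_k^2,y_k-x\rangle+\|\Delta_k^1+\Delta_k^2\|^2,$$
$$\|\bar y_k-x\|^2=\|w_k-x\|^2+2\langle\Delta_k^3,\bar y_k-x\rangle-\|\Delta_k^3\|^2 .$$
Now use the inequality for each nonzero $\Delta_k^i$ at the point $x^\circ-r\Delta_k^i/\|\Delta_k^i\|\in\Gamma$. This shows that the same inequality holds at $x^\circ$ with the extra term $-r\|\Delta_k^i\|$ on the right, which proves the first part of (7). The second part follows from (8). The third follows from $\|\nabla f_k(y_k)\|\le LE_k$ and $\ell_k\ge t_k\|\nabla f_k(y_k)\|$. □

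**Lemma 5** *There are constants $R\ge r$ and $M_0$, independent of $p$, such that $X=B(x^\circ,R)$ contains $\hat x$ and all $x_k,y_k$, and*
$$\|z_k-w_k\|\le M_0\alpha_k^2,\qquad\|y_k-x_k\|+\|x_{k+1}-\bar y_k\|\le M_0\alpha_k. \tag{9}$$

*Proof* Let $N_k=1+\|d_0\|+\max_{1\le i\le k}\|x_i-\hat x\|$. By Lemma 4, $\|w_k-y_k\|\le2\|y_k-\hat x\|\le2N_k$. Induction gives $\|d_k\|\le4N_k$. Hence $\|z_k-w_k\|\le4\alpha_k^2N_k$ and $\|z_k-\hat x\|\le\|x_k-\hat x\|+5\alpha_k^2N_k$. Next,
$$x_{k+1}-\hat x=(I-\alpha_kD)(P_{C_k}z_k-\hat x)+\alpha_k\gamma(g(z_k)-g(\hat x))-\alpha_kF\hat x,$$
and $\|I-\alpha_kD\|\le1-\mu\alpha_k+\frac12\alpha_k^2\|D\|^2$. Therefore, for a constant $M'$,
$$1+\|d_0\|+\|x_{k+1}-\hat x\|\le(1-\mu_0\alpha_k+M'\alpha_k^2)N_k+M'\alpha_k,$$
where the coefficient of $N_k$ is nonnegative. It follows that
$$N_{k+1}\le(1+M'\alpha_k^2)\max\{N_k,M'/\mu_0\}.$$
The sum $\sum\alpha_k^2$ is bounded in terms of $\nu$, so $\{N_k\}$ is bounded. Now (9) follows from (1) and the nonexpansiveness of $P_{C_k}$. □

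The next lemma bounds the time that the method needs to return near $\Gamma$ during a pause.

**Lemma 6** *Let the SFP be $(p,K)$-regular on $X$. There is a constant $M_1$ with the following property. Let $0<\varepsilon\le1$ and $\Lambda=K/\varepsilon$. If $\mathcal I$ is a finite interval of indices on which*
$$\operatorname{dist}(x_k,\Gamma)\ge\varepsilon\qquad\text{and}\qquad\alpha_k\le\Lambda^{-M_1},$$
*then $|\mathcal I|\le M_1\log^{4n}\Lambda$.*

*Proof* We verify the hypotheses of Lemma 3. Put
$$\sigma=\frac r{2R},\qquad\varepsilon_0=\tfrac12\Lambda^{-p-1},\qquad\varepsilon_1=\frac{\varepsilon_0^p}{2K},\qquad\ell_*=\frac{2\rho_*\varepsilon_0}L .$$
Since $\Lambda\ge2$, we can take $M_1$ so large that, on $\mathcal I$,
$$M_0\alpha_k\le\min\{\varepsilon_0/L,\ \sigma\ell_*,\ \ell_*^2\}. \tag{10}$$

Let $k\in\mathcal I$. By regularity, $c(x_k)$ or $q(Ax_k)$ is at least $\varepsilon^p/K$. The subgradient bound then gives $\sqrt{2f_k(x_k)}\ge\varepsilon^p/K^2\ge2\varepsilon_0$. The function $\sqrt{2f_k}$ is $L$-Lipschitz, so (9) and (10) yield
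$$E_k\ge\varepsilon_0,\qquad\sqrt{2f_k(x_k)}\le2E_k. \tag{11}$$
By (7), $\ell_k\ge\ell_*$ and $\|\bar y_k-x^\circ\|\le\|y_k-x^\circ\|-2\sigma\ell_k$. Together with (9), (10) and $x_k\notin\Gamma$, this proves (3).

Define the labels
$$\pi_k=\lfloor\log_2\max\{c(x_k),\varepsilon_1\}\rfloor,\qquad\pi_k'=\lfloor\log_2\max\{q(Ax_k),\varepsilon_1\}\rfloor .$$
The subgradient inequality at $x^\circ$ bounds $c(x_k)$ and $q(Ax_k)$ by $KLR$. So we may take $J=O(\log\Lambda)$.

Suppose that $\pi_a\le\pi_k$. If $c(x_k)\ge\varepsilon_1$, then $c(x_a)\le2c(x_k)$. Convexity and (11) give
$$\operatorname{dist}(x_a,C_k)\le c(x_a)_+/\|\xi_k\|\le2\operatorname{dist}(x_k,C_k)\le4E_k .$$
If $c(x_k)<\varepsilon_1$, then $c(x_a)\le2\varepsilon_1$, and regularity gives
$$\operatorname{dist}(x_a,C_k)\le\operatorname{dist}(x_a,C)\le\varepsilon_0\le E_k.$$
In the same way, $\pi_b'\le\pi_k'$ implies $\operatorname{dist}(Ax_b,Q_k)\le4E_k$. By Lemma 1,
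$$\langle\Delta_k^1,y_k-x_a\rangle\le4t_kE_k^2,\qquad\langle\Delta_k^2,y_k-x_b\rangle\le4t_kE_k^2,\qquad\langle\Delta_k^3,\bar y_k-x_a\rangle\le4E_k\ell_k .$$
By (9) and (10), $\|y_k-x_k\|\le\ell_k$, $\|\bar y_k-x_k\|\le2\ell_k$ and $\|s_k-\sum_i\Delta_k^i\|\le\ell_k^2$. Since $\|x_k-x_a\|\le2R$,
$$\langle s_k,x_k-x_a\rangle\le8t_kE_k^2+4E_k\ell_k+(2+2R)\ell_k^2+\ell_k\|x_a-x_b\| .$$
In view of (7), this is (4) with $B=(4+2L)/\rho_*+2+2R$. Apply Lemma 3, and enlarge $M_1$ if necessary. □

We now prove the rate.

**Theorem 1** *Suppose that $\Gamma$ has nonempty interior and that the SFP is $(p,K)$-regular on the ball $X$ of Lemma 5. There is a constant $M$, independent of $K$ and of the pulse times, with the following property. If, for some $j_0\ge1$,*
$$k_{j+1}-k_j\ge M\log^{4n}(K+j)\qquad\text{for all }j\ge j_0, \tag{12}$$
*then the iterates of Algorithm 1 satisfy*
$$\|x_k-\hat x\|^2\le Mj_0/j\qquad\text{for all }j\ge1\text{ and }k\ge k_j .$$

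*Proof* By Lemma 4 and (9), $\|x_{k+1}-x\|\le\|x_k-x\|+M_0\alpha_k$ for $x\in\Gamma$. Since $k_j\ge j$,
$$\|x_{k'}-x\|\le\|x_k-x\|+M_02^{-j}\qquad(x\in\Gamma,\ k_j<k\le k'\le k_{j+1}). \tag{13}$$

Let $j>j_0$. If $M$ is large enough, then (12) for $j-1$ gives $2^{-k_j}\le(Kj)^{-M_1}$. Likewise, (12) for $j$ gives $k_{j+1}-k_j-1>M_1\log^{4n}(Kj)$. By Lemma 6 with $\varepsilon=1/j$, some iterate strictly between these two pulses lies within $1/j$ of $\Gamma$. Using (13), we conclude that
$$\operatorname{dist}(x_{k_j},\Gamma)=O(\alpha_{k_j})\qquad(j\ge j_0+2).$$

Fix such a $j$, and write $k=k_j$, $\alpha=\alpha_k$ and $v=P_{C_k}z_k$. For every $x\in\Gamma$,
$$\|v-x\|\le\|z_k-x\|\le\|x_k-x\|+O(\alpha^2).$$
Thus $\operatorname{dist}(v,\Gamma)$ and $\|v-z_k\|$ are both at most $\operatorname{dist}(z_k,\Gamma)=O(\alpha)$. It follows that $x_{k+1}=v-\alpha Fv+O(\alpha^2)$. Strong monotonicity and (2) give
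$$\langle Fv,v-\hat x\rangle\ge\mu_0\|v-\hat x\|^2-\|F\hat x\|\operatorname{dist}(v,\Gamma).$$
Hence
$$\|x_{k+1}-\hat x\|^2\le(1-2\mu_0\alpha)\|v-\hat x\|^2+O(\alpha^2).$$
We have $\mu_0\alpha\ge1/(\nu+j)$. By (13), there is a constant $M_2$ such that, for $k_j<k'\le k_{j+1}$,
$$\|x_{k'}-\hat x\|^2\le\Big(1-\frac2{\nu+j}\Big)\|x_{k_j}-\hat x\|^2+\frac{M_2}{(\nu+j)^2}. \tag{14}$$

Let $N=\max\{M_2,\,4R^2(\nu+j_0+2)\}$, so that $N=O(j_0)$. All iterates satisfy $\|x_k-\hat x\|^2\le N/(\nu+j_0+2)$. If $\|x_{k_j}-\hat x\|^2\le N/(\nu+j)$, then the right side of (14) is at most
$$\frac{N(\nu+j-1)}{(\nu+j)^2}\le\frac N{\nu+j+1}.$$
Induction on $j$ completes the proof. □

**Corollary 1** *Let $c$ and $q$ be semialgebraic, and let $\Gamma$ have nonempty interior. Algorithm 1 has the following rates.*

(i) *If $k_{j+1}-k_j=\lceil\log^{4n+2}(j+1)\rceil$, then $\|x_k-\hat x\|=O(k^{-1/2}\log^{2n+1}k)$, with a constant depending on the problem and on $k_1$.*

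(ii) *If $k_{j+1}-k_j=\lceil\exp\sqrt{\log j}\,\rceil$, then $\|x_k-\hat x\|\le k^{-1/2+o(1)}$. For these gaps, Theorem 1 holds with $j_0=K^{o(1)}$ as $K\to\infty$.*

*Proof* Lemma 2 applies, and both choices satisfy (12) for large $j$. The number of pulses up to time $k$ is of order $k/\log^{4n+2}k$ in (i), and is $k^{1-o(1)}$ in (ii).

In case (ii), condition (12) holds for all $j\ge K$ beyond a constant. For $j<K$ it holds as soon as $\sqrt{\log j}\ge\log M+4n\log\log2K$. This gives $j_0=K^{o(1)}$. □

**Remark 1** The two terms of $f_k$ are measured in different units. Replacing $(A,q)$ by $(\delta A,\delta q(\cdot/\delta))$, with $0<\delta\le1$, keeps $\Gamma$ and $\hat x$ but puts the weight $\delta^2$ on the second term. The new problem is $(p,K/\delta)$-regular. Under the hypotheses of Corollary 1(ii), the error estimate therefore worsens only by a factor $\delta^{-o(1)}$.

## 4 Lower bounds

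In this section $\theta_k=\beta_k=0$, $D=I$ and $\gamma g\equiv x_1$, so that $\hat x=P_\Gamma x_1$. The sequences $\rho_k\in[\rho_*,1)$ and $\alpha_k\in[0,1)$ are arbitrary and may depend on the iterates. Put $\alpha_0=1$ and
$$\tilde\alpha_k=\max_{0\le i\le k}2^{i-k}\alpha_i.$$

**Theorem 2** *For each statement below there are a semialgebraic SFP in $\mathbb R^2$, a starting point and a choice of subgradients for which iteration (1) behaves as stated. None of them depends on $\{\alpha_k\}$ or $\{\rho_k\}$.*

(i) *Given an integer $p\ge1$ and $\delta\in(0,1]$: the set $\Gamma$ has nonempty interior, and*
$$\|x_k-\hat x\|\ge\tfrac12\min\Big\{1,\ \min_{0\le i<k}(\tilde\alpha_i/\delta)^{1/p}\Big\}.$$

(ii) *The set $\Gamma$ has nonempty interior, and $\liminf k^{1/2}\|x_k-\hat x\|>0$ whenever $\alpha_k\to0$.*

(iii) *Given an integer $p\ge2$: the set $\Gamma$ is a ray, and $\liminf k^{1/(2p-2)}\|x_k-\hat x\|>0$.*

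(iv) *Given an integer $p\ge2$ and $\bar t>0$: the set $\Gamma$ is a half-plane, and the bound in (iii) holds if the $t_k$ are replaced by arbitrary numbers in $[0,\bar t]$.*

Part (i) has three consequences.

- If $\{\alpha_k\}$ is nonincreasing and nonsummable, then $\alpha_k\ge k^{-2}$ infinitely often. With $\delta=1$, the error is at least $\frac12k^{-2/p}$ infinitely often, and $p$ is arbitrary.
- If the pulses of Algorithm 1 have gaps at most $b\log_2(j+1)$, the error is at least of order $k^{-(b+1)/p}$. So logarithmic pauses guarantee no positive exponent, whereas the polylogarithmic pauses of Corollary 1(i) give the optimal one.
- With $p=1$ and $\alpha_k=1/(k+1)$, the error stays at least $1/2$ for all $k\le1/\delta$. Bad scaling thus causes a polynomial delay under the usual schedule.

All four examples have the same form. For a convex semialgebraic $\phi\ge0$ on $\mathbb R^2$, take
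$$c\equiv-1,\qquad Ax=(x,0)\in\mathbb R^3,\qquad q(y)=\phi(y^{(1)},y^{(2)})-y^{(3)}.$$
Then $\Gamma=\{\phi=0\}$. When $\phi(x_k)>0$, iteration (1) becomes
$$x_k'=x_k-2\rho_k\frac{\phi(x_k)}{\|\zeta_k\|^2}\zeta_k,\qquad x_{k+1}=(1-\alpha_k)x_k'+\alpha_kx_1,$$
with $\zeta_k\in\partial\phi(x_k)$. We write $x_k=(u_k,v_k)$ and $x_k'=(u_k',v_k')$. In every example, $\hat x=0$.

### 4.1 Long pauses are necessary

*Proof of (i)* Let $\phi(u,v)=\max\{u_+^4,\ \delta^4v_+^{4p}\}$ and $x_1=(1,1)$. Let $\zeta_k$ be the gradient of a piece that attains the maximum. The set $\Gamma$ is the nonpositive quadrant.

A gradient step multiplies either $u_k$ by $1-\rho_k/2$ or $v_k$ by $1-\rho_k/(2p)$. Both factors are at least $1/2$, and the iterates stay in $(0,1]^2$. Hence $u_{k+1}\ge\max\{u_k/2,\alpha_k\}$, which gives $u_k\ge\tilde\alpha_{k-1}$.

The second coordinate can decrease only if $\delta v_k^p\ge u_k$. In that case $v_{k+1}\ge\frac12(\tilde\alpha_{k-1}/\delta)^{1/p}$. The claim follows by induction. □

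### 4.2 The exponent 1/2 is optimal

*Proof of (ii)* Let
$$\phi(u,v)=\max_{0\le s\le1}s^2(v-su-s^2),\qquad x_1=(0,1).$$
The set $\Gamma$ contains $\{u\ge0,\ v\le0\}$ and is contained in $\{v\le0\}$.

Suppose that $u\ge0$ and $0<v\le1$. The unique maximizer $s\in(0,1)$ solves
$$2v=3su+4s^2. \tag{15}$$
Thus $h:=v-su-s^2=su/2+s^2$ lies in $[v/3,v/2]$. The gradient step adds $2\rho_kh\,(s,-1)/(1+s^2)$ to $(u,v)$. Consequently,
$$0<v'<v,\qquad u'\ge u+\rho_*sv/3>0.$$
So the iterates stay in the region $u\ge0$, $0<v\le1$.

Let $s$ be the maximizer at $x_{k+1}$. Since $v_{k+1}\ge\alpha_k$,
$$u_{k+1}'\ge(1-\alpha_k)u_k'+\rho_*s\alpha_k/3 .$$
If $s\ge3u_k'/\rho_*$, then $u_{k+1}'\ge u_k'$. Otherwise, (15) and $u_{k+1}\le u_k'$ give $\alpha_k\le23(u_k'/\rho_*)^2$. For large $k$ we have $\alpha_k\le1/2$, and hence $(1-\alpha_k)^{-2}\le1+6\alpha_k$. In both cases,
$$(u_{k+1}')^{-2}\le(u_k')^{-2}+138/\rho_*^2 .$$
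Summing, and using $\|x_{k+1}\|\ge u_k'/2$, proves the claim. □

### 4.3 The interior point and the self-adaptive stepsize are necessary

*Proof of (iii)* Let $\phi(u,v)=(|v|+u_+^p)^2$. Take $x_1=(u_1,0)$ with $u_1>0$ and $6p^2u_1^{2p-2}\le1$. At $v=0$, use the subgradient $1$ of $|v|$. For $u>0$ the gradient step is
$$u'=u-pu^{p-1}h,\qquad|v'|=\big||v|-h\big|,\qquad h=\frac{\rho_k(|v|+u^p)}{1+p^2u^{2p-2}} .$$

We claim that the region $0<u\le u_1$, $|v|\le2u^p$ is invariant. In this region $h\le3u^p$, so $u'>0$, and convexity gives
$$(u')^p\ge u^p-h/6\ge u^p/2.$$
If $h\le|v|$, then $|v'|\le2u^p-h\le2(u')^p$. If $h>|v|$, then $|v'|\le u^p\le2(u')^p$. The viscosity step moves $u$ towards $u_1$ and does not increase $|v|$. This proves the claim.

It follows that
$$u_{k+1}\ge u_k(1-b\,u_k^{2p-2}),\qquad b\,u_k^{2p-2}\le\tfrac12, \tag{16}$$
with $b=3p$. Therefore the increments of $u_k^{-(2p-2)}$ are bounded above, which proves (iii). □

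*Proof of (iv)* Let $\phi(u,v)=u_+^p$. Take $x_1=(u_1,0)$ with $u_1>0$ and $p\bar t\,u_1^{2p-2}\le1/2$. Here $\|\nabla f_k(x_k)\|\le pu_k^{2p-1}$. Stepsizes in $[0,\bar t]$ therefore give (16) with $b=p\bar t$. □

## 5 Conclusions

On semialgebraic split feasibility problems with an interior solution, pulsed viscosity makes iteration (1) approach the selected solution at the rate $k^{-1/2+o(1)}$. This requires the inertial and conjugate gradient terms to be of second order in $\alpha_k$. When those terms vanish, the exponent is optimal, and no nonincreasing nonsummable schedule guarantees a positive one.

The power $4n$ and the constants have not been optimized, and we make no claim about practical running times. Problems with an equation $Ax=y$ and $A\ne0$, such as the experiments in [7], have no interior solution and are not covered.

## References

1. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
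2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
3. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
4. Cegielski, A., Reich, S., Zalas, R.: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450 (2018)
5. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
6. Chakraborty, A., Nedić, A.: Randomized feasibility methods for constrained optimization with adaptive step sizes. arXiv:2601.20076 (2026)
7. Che, H., Zhuang, Y., Wang, Y., Chen, H.: A relaxed inertial and viscosity method for split feasibility problem and applications to image recovery. J. Glob. Optim. **87**, 619–639 (2023)
8. He, C., Gao, W., Jiang, B., Udell, M., Zhang, S.: New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231 (2025)
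9. Humphreys, J.E.: Introduction to Lie Algebras and Representation Theory. Springer, New York (1972)
10. Jiang, R., Abolfazli, N., Mokhtari, A., Yazdandoost Hamedani, E.: A conditional gradient-based method for simple bilevel optimization with convex lower-level problem. In: Proceedings of AISTATS (2023)
11. López, G., Martín-Márquez, V., Wang, F., Xu, H.-K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
12. Marino, G., Xu, H.-K.: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43–52 (2006)
13. Nedić, A., Necoara, I.: Random minibatch subgradient algorithms for convex problems with functional constraints. Appl. Math. Optim. **80**, 801–833 (2019)
14. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)
15. Wang, J., Hu, Y., Li, C., Yao, J.-C.: Linear convergence of CQ algorithms and applications in gene regulatory network inference. Inverse Probl. **33**, 055017 (2017)
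16. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
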